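\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\tendsd}{\xrightarrow{\ d\ }}
\newcommand{\tendsp}{\xrightarrow{\ P\ }}
\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Mean}{E}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\eps}{\varepsilon}

\title{On asymptotic normality of linear rank statistics:\\ an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Skorniakov (2017) derived asymptotic normality of a stopped linear rank statistic under the truncated binomial design from McLeish's martingale central limit theorem. We obtain it from two expectations and the Cauchy--Schwarz inequality, which show that the statistic is close in mean square to a weighted sum of independent signs. No limit theorem for dependent variables is used. One of the original assumptions turns out to be redundant, and a question left open in that paper is answered.
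\end{abstract}

\noindent\textbf{AMS Subject Classification:} 62G10; 62G20; 62P10

\section{Introduction}

Suppose that an even number $n$ of patients enter a clinical trial one after another. Write $T_{n,j}=1$ if patient $j$ is sent to the treatment arm and $T_{n,j}=-1$ otherwise. A randomization rule is specified by the conditional means
\[
\mu_{n,j}=\Mean(T_{n,j}\mid T_{n,1},\dots,T_{n,j-1}),\qquad j=1,\dots,n.
\]
Our chief concern is the truncated binomial design of Blackwell and Hodges \cite{BH57}. It follows a fair coin until one arm holds $n/2$ patients, and sends everybody else to the other arm.

After the trial each patient receives a score $a_{n,j}$, usually a function of the rank of the outcome (see table \ref{tbl:scores}). In a randomization test the scores are non-random numbers, which we assume are not all equal. The standardized linear rank statistic is $\sum_{j=1}^n s_{n,j}T_{n,j}$, where
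\[
s_{n,j}=\frac{a_{n,j}-\bar a_n}{\sqrt{\sum_{k=1}^n(a_{n,k}-\bar a_n)^2}},\qquad
\bar a_n=\frac1n\sum_{k=1}^n a_{n,k},\qquad\text{so that}\quad \sum_{j=1}^n s_{n,j}^2=1.
\]

\begin{table}[ht]
\centering
\caption{Standard scores for an outcome of rank $r\in\{1,\dots,n\}$ (no ties).}
\label{tbl:scores}
\smallskip
\begin{tabular}{cccc}\toprule
Median & Wilcoxon & van der Waerden & Savage\\ \midrule
$\ind{r>(n+1)/2}$ & $r$ & $\Phi^{-1}\bigl(\frac{r}{n+1}\bigr)$ & $\sum_{k=1}^r\frac1{n-k+1}-1$\\ \bottomrule
\end{tabular}
\end{table}

The main result of Skorniakov \cite[proposition 3.3]{Sk17} gives conditions under which this statistic, stopped when the first arm fills, is asymptotically normal. The proof given there, the only one known to us, rests on a martingale central limit theorem. We simply keep tossing the coin after the arm has filled, and observe that the hypothesis makes the extra tosses negligible.

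Section \ref{s:aux} records two elementary facts about independent signs and a consequence for general rules. Section \ref{s:ex} states the results for particular designs and compares them with earlier work. Proofs are in section \ref{s:proofs}. The main result is proposition \ref{p:main}, and its proof depends on lemma \ref{l:signs} alone.

\section{Auxiliary results}\label{s:aux}

Throughout, $\eps_1,\eps_2,\dots$ are independent and $\Prob(\eps_j=\pm1)=1/2$. The following facts are classical.

\begin{lemma}\label{l:signs}
\leavevmode
\begin{itemize}
\item[(a)] If real numbers $c_{n,j}$ satisfy $\sum_{j=1}^n c_{n,j}^2\to1$ and $\max_j\abs{c_{n,j}}\to0$, then $\sum_{j=1}^n c_{n,j}\eps_j\tendsd N(0;1)$.
\item[(b)] If each $H_j$ is a function of $\eps_1,\dots,\eps_{j-1}$, then $\Mean\bigl(\sum_{j=1}^n H_j\eps_j\bigr)^2=\Mean\sum_{j=1}^nH_j^2$.
\end{itemize}
\end{lemma}

\subsection{Constraints}

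We refer to two constraints. The second plays no part in the main result.
\begin{itemize}
\item[(c1)] $\max_{1\le j\le n}\abs{s_{n,j}}\to0$;
\item[(c2)] $\sum_{j=1}^n s_{n,j}^2\Mean\abs{\mu_{n,j}}\to0$.
\end{itemize}

\subsection{Implications}

Under (c1), lemma \ref{l:signs}(a) gives
\begin{equation}\label{e:W}
W_n=\sum_{j=1}^n s_{n,j}\eps_j\tendsd N(0;1).
\end{equation}
By Slutsky's lemma, a statistic has the same limit whenever it can be realized so that its mean square distance from $W_n$ tends to zero. Here is a first instance.

\begin{proposition}\label{p:general}
For any rule, (c1) and (c2) imply $\sum_{j=1}^n s_{n,j}(T_{n,j}-\mu_{n,j})\tendsd N(0;1)$.
\end{proposition}

\noindent This contains \cite[proposition 2.3]{Sk17}, which assumes (c1) and $\mu_{n,j}\tendsp0$ as $n,j\to\infty$. Indeed, in that case for each $\delta>0$ there is $j_0$ such that $\Mean\abs{\mu_{n,j}}\le\delta$ for $n\ge j\ge j_0$. The sum in (c2) is then at most $j_0\max_j s_{n,j}^2+\delta$.

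\subsection{Concluding remarks}

The devices we use are old. Mean square comparison of a constrained sample with an independent one is H\'ajek's method \cite{Ha60} for sampling without replacement, which covers the random allocation rule. Replacing a random number of summands by a fixed one goes back to Anscombe \cite{An52} and R\'enyi \cite{Re57}. For stopped sums, lemma \ref{l:signs}(b) is Wald's second moment identity. Our contribution is inequality \eqref{e:key} below, which brings the hypothesis of \cite{Sk17} within reach of these devices.

\section{Examples}\label{s:ex}

\subsection{Wei's urn design $U(\alpha,\beta)$}

Let $\alpha,\beta\ge0$, $\alpha+\beta>0$, and $D_j=T_{n,1}+\dots+T_{n,j}$. This rule has $\mu_{n,1}=0$ and $\mu_{n,j+1}=-\beta D_j/(2\alpha+\beta j)$. Hence
\[
\Mean D_{j+1}^2=\Mean D_j^2+2\Mean(D_j\mu_{n,j+1})+1\le\Mean D_j^2+1,
\]
so that $\Mean D_j^2\le j$ and $\Mean\abs{\mu_{n,j+1}}\le j^{-1/2}$. Under (c1), proposition \ref{p:general} therefore applies.\footnote{The centering by $\mu_{n,j}$ is absent from the statement of \cite[proposition 3.2]{Sk17}, but it is needed. For $U(0,1)$ the recursion gives $\Mean D_m^2=m/3$, and $\Mean(D_mD_n)=\frac{m-1}{n-1}\cdot\frac m3$, for $3\le m\le n$. Take $s_{n,j}=n^{-1/2}$ for $j\le n/2$ and $s_{n,j}=-n^{-1/2}$ otherwise. The uncentered statistic $(2D_{n/2}-D_n)/\sqrt n$ has second moment tending to $2/3$, so by Fatou's lemma its limit is not $N(0;1)$.} Rank tests under this design were studied earlier by Smythe and Wei \cite{SW83}.

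\subsection{Truncated binomial design}

Let $\nu\in\{n/2,\dots,n-1\}$ be the first time at which an arm holds $n/2$ patients. Then $\tau=n-\nu$ is the number of forced assignments. Put
\begin{gather*}
M_n=\sum_{j=1}^{n-\tau}s_{n,j}T_{n,j},\qquad
v_n=\sum_{j=1}^{n/2}s_{n,j}^2+\sum_{j=n/2+1}^n s_{n,j}^2\Prob(\tau\le n-j),\\
\xi_n=\sum_{j=n/2+1}^{n-\tau}s_{n,j}^2\Prob(\tau>n-j)-\sum_{j=n-\tau+1}^n s_{n,j}^2 .
\end{gather*}
Skorniakov's theorem asserts that $M_n/\sqrt{v_n}\tendsd N(0;1)$ under (c1) and the conditions
\[
\text{(i)}\quad\liminf_{n\to\infty}v_n>0,\qquad\qquad\text{(ii)}\quad\xi_n\tendsp0.
\]
We prove it without assuming (i).

\begin{proposition}\label{p:main}
Under the truncated binomial design, (c1) and (ii) imply that $v_n\to1$ and $M_n/\sqrt{v_n}\tendsd N(0;1)$.
\end{proposition}

\noindent The same computation shows what (ii) means and how to check it.

\begin{proposition}\label{p:check}
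Condition (ii) holds if and only if $v_n\to1$. Moreover,
\[
0\le1-v_n\le\sqrt n\max_{n/2<j\le n}s_{n,j}^2 .
\]
In particular, both (i) and (ii) follow from
\begin{equation}\label{e:ZR}
\max_{n/2\le j\le n}s_{n,j}^2=o\bigl(n^{-1/2}\bigr).
\end{equation}
\end{proposition}

\begin{corollary}\label{c:scores}
For each family of scores in table \ref{tbl:scores}, and any order of the ranks, $M_n/\sqrt{v_n}\tendsd N(0;1)$.
\end{corollary}

\begin{remark}
The statement in \cite{Sk17} prints $\tau$ as the upper limit of the sum $M_n$, whereas its proof uses $n-\tau$, as we do. The former is a misprint. For median scores we have $s_{n,j}^2=1/n$ and all the hypotheses hold. Yet Kolmogorov's inequality for the first $n/2$ assignments, together with \eqref{e:tau} below, gives
\[
\Prob\Bigl(\Bigl|\sum_{j\le\tau}s_{n,j}T_{n,j}\Bigr|>\delta\Bigr)\le\Prob(\tau>n^{3/4})+\delta^{-2}n^{-1/4}\to0\qquad\text{for every }\delta>0.
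\]
\end{remark}

The proof in \cite{Sk17} treats (ii) as a restatement of
\[
\text{(ii$'$)}\quad\frac1{v_n}\sum_{j=1}^{n-\tau}s_{n,j}^2\tendsp1.
\]
The two conditions are in fact different.\footnote{Let $k=\lfloor n^{1/4}\rfloor$. Let $s_{n,j}$ equal $(2k)^{-1/2}$ at the first $k$ places, $-(2k)^{-1/2}$ at the last $k$, and $0$ elsewhere. In the construction of section \ref{s:proofs}, $\abs{\eps_1+\dots+\eps_n}\le2\tau$, so $\Prob(\tau\ge k)\to1$. Thus (c1), (i) and (ii$'$) hold with $v_n\to1/2$, while (ii) fails.} So that nothing is lost on either reading, we prove this version too, again from lemma \ref{l:signs} alone.

\begin{proposition}\label{p:variant}
Under the truncated binomial design, (c1), (i) and (ii$'$) imply $M_n/\sqrt{v_n}\tendsd N(0;1)$.
\end{proposition}

Rank tests under this design were considered by Rosenberger and Rukhin \cite{RR03} and by Zhang and Rosenberger \cite{ZR05}. The theorem of \cite{ZR05}, in the form quoted in \cite[theorem 3.6]{Sk17}, concerns the unstopped statistic. It assumes (c1), \eqref{e:ZR} and a further bound on tail sums of the scores. Skorniakov left open whether these assumptions imply (i) and (ii). By proposition \ref{p:check} they do, and \eqref{e:ZR} alone suffices.

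As for the method, \cite{Sk17} obtains normality from a central limit theorem for martingale arrays \cite[theorem 24.3]{Da94}, itself a consequence of McLeish's theorem \cite{Mc74}. Condition (ii) is then verified under the stronger bound $o((n\ln n)^{-1/2})$ in \eqref{e:ZR}, using the exact mean of $\tau$, the limit law of $\tau/\sqrt n$ and Gaussian tail estimates. The proofs of propositions \ref{p:main}, \ref{p:check} and \ref{p:variant} need none of these.

\section{Proofs}\label{s:proofs}

We write $s_j,T_j,\mu_j$ for $s_{n,j},T_{n,j},\mu_{n,j}$. All hypotheses and conclusions depend only on the law of $(T_1,\dots,T_n)$ for each $n$, so we may construct this vector as we please.

\begin{proof}[Proof of lemma \ref{l:signs}]
(a) Near zero, $\ln\cos x=-x^2/2+O(x^4)$. Since $\sum_jc_{n,j}^4\le\max_jc_{n,j}^2\sum_jc_{n,j}^2\to0$, the characteristic function $\prod_j\cos(\lambda c_{n,j})$ tends to $\mathrm e^{-\lambda^2/2}$ for every real $\lambda$.

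(b) Expand the square. For $i<j$ the sign $\eps_j$ is independent of $H_i\eps_iH_j$, so the cross terms have mean zero.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:general}]
Take $U_1,\dots,U_n$ independent and uniform on $(-1,1)$. Put $\eps_j=\sgn U_j$ and, recursively, $T_j=\sgn(U_j+\mu_j)$, with $\mu_j$ evaluated at $T_1,\dots,T_{j-1}$. This realizes the rule. Given $U_1,\dots,U_{j-1}$, the difference $T_j-\eps_j$ has mean $\mu_j$. It is non-zero with probability $\abs{\mu_j}/2$, so its conditional second moment is $2\abs{\mu_j}$. The variables $T_j-\eps_j-\mu_j$ are therefore orthogonal, and
\[
\Mean\Bigl(\sum_js_j(T_j-\mu_j)-W_n\Bigr)^2=\sum_js_j^2\Mean\bigl(2\abs{\mu_j}-\mu_j^2\bigr)\to0
\]
by (c2). Now apply \eqref{e:W} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:main}]
Run the design with the coin $\eps_1,\dots,\eps_n$, so that $T_j=\eps_j$ for $j\le\nu$. The event $\{j>\nu\}$ is determined by $\eps_1,\dots,\eps_{j-1}$. Its probability $q_j=\Prob(\tau>n-j)$ vanishes for $j\le n/2$. By lemma \ref{l:signs}(b),
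\begin{equation}\label{e:dist}
\Mean(W_n-M_n)^2=\Mean\Bigl(\sum_{j=1}^ns_j\ind{j>\nu}\eps_j\Bigr)^2=\sum_{j=1}^ns_j^2q_j=1-v_n.
\end{equation}
Next,
\begin{equation}\label{e:xi}
\xi_n=\sum_{j=1}^ns_j^2\bigl(q_j\ind{j\le\nu}-\ind{j>\nu}\bigr),
\end{equation}
and the $j$-th bracket has mean $q_j(1-q_j)-q_j=-q_j^2$. Since $\sum_js_j^2=1$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{e:key}
(1-v_n)^2=\Bigl(\sum_{j=1}^ns_j^2q_j\Bigr)^2\le\sum_{j=1}^ns_j^2q_j^2=-\Mean\xi_n.
\end{equation}
As $\abs{\xi_n}\le1$, condition (ii) implies $\Mean\xi_n\to0$. Hence $v_n\to1$, and $W_n-M_n\tendsp0$ by \eqref{e:dist}. The claim follows from \eqref{e:W} and Slutsky's lemma.
\end{proof}

\begin{proof}[Proof of proposition \ref{p:check}]
Keep the same construction. The deduction of $v_n\to1$ from (ii) did not use (c1). Conversely, \eqref{e:xi} gives $\Mean\abs{\xi_n}\le2\sum_js_j^2q_j=2(1-v_n)$.

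At time $\nu$ the arms hold $n/2$ and $n/2-\tau$ patients, so $\tau=\abs{\sum_j\ind{j\le\nu}\eps_j}$. By lemma \ref{l:signs}(b),
\begin{equation}\label{e:tau}
(\Mean\tau)^2\le\Mean\tau^2=\Mean\nu\le n.
\end{equation}
Therefore $1-v_n=\Mean\sum_{j>\nu}s_j^2\le\Mean\tau\cdot\max_{j>n/2}s_j^2\le\sqrt n\max_{j>n/2}s_j^2$.
\end{proof}

\begin{proof}[Proof of corollary \ref{c:scores}]
For median scores $s_j^2=1/n$. In the other cases let $b(r)$ be the score of rank $r$, after dividing the Wilcoxon scores by $n$, which does not change $s_j$. Then $b(r+1)-b(r)\ge1/n$ and $b(n)-b(1)=O(\ln n)$. For Wilcoxon and Savage scores this is immediate. For van der Waerden scores it follows from $(\Phi^{-1})'\ge\sqrt{2\pi}$ and $1-\Phi(x)\le\mathrm e^{-x^2/2}$, $x\ge0$. Consequently
\[
\sum_j(a_{n,j}-\bar a_n)^2=\frac1n\sum_{r<r'}\bigl(b(r')-b(r)\bigr)^2\ge\frac{n^2-1}{12n},
\]
and $\max_js_j^2=O(n^{-1}\ln^2n)$. Thus (c1) and \eqref{e:ZR} hold, and propositions \ref{p:check} and \ref{p:main} apply.
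\end{proof}

\begin{proof}[Proof of proposition \ref{p:variant}]
Again let $T_j=\eps_j$ for $j\le\nu$. Put $c_j=s_j/\sqrt{v_n}$ and $A(k)=\sum_{j\le k}c_j^2$. The non-negative variable $A(\nu)$ has mean $1$, so (ii$'$) and bounded convergence give
\[
\Mean\abs{A(\nu)-1}=2\Mean\bigl(1-A(\nu)\bigr)^+\to0.
\]
Choose a non-random $k=k_n\in\{1,\dots,n\}$ minimizing $\abs{A(k)-1}$. Then $\abs{A(k)-1}\le\abs{A(\nu)-1}$, whence $A(k)\to1$. Lemma \ref{l:signs}(b) with $H_j=c_j(\ind{j\le\nu}-\ind{j\le k})$ yields
\[
\Mean\Bigl(\frac{M_n}{\sqrt{v_n}}-\sum_{j\le k}c_j\eps_j\Bigr)^2=\Mean\abs{A(\nu)-A(k)}\le2\Mean\abs{A(\nu)-1}\to0.
\]
By (c1) and (i), $\max_j\abs{c_j}\to0$. Hence $\sum_{j\le k}c_j\eps_j\tendsd N(0;1)$ by lemma \ref{l:signs}(a), and Slutsky's lemma completes the proof.
\end{proof}

\end{document}
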